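# The Exact Range of the Multiplier Rule for Optimal Control Problems with Terminal Complementarity Constraints Is NP-Hard to Recognize

Claude

*Autonomous unpublished manuscript*

**Abstract** Benita and Mehlitz proved that local minimizers of linear optimal control problems with mixed constraints and affine terminal complementarity constraints are M-stationary if the control system passes a Kalman-type rank test. We show that, unless P = NP, no polynomial-time test on the system and the time horizon is both sufficient and necessary for this multiplier rule. The lower bound already holds for undamped oscillators with binary-coded rational frequencies and one sign-constrained input. For controllable rational systems with one mixed constraint, we give a sufficient test which is also necessary up to a factor $1+\varepsilon$ in the horizon. Its running time is polynomial in the input size and $1/\varepsilon$. Finally, when the multiplier rule holds but the rank test fails, checking M-stationarity of a given feasible point is $\Sigma_2^p$-hard, even if the terminal constraints have linearly independent gradients.

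**Keywords** Complementarity Constraints · Optimal Control · M-Stationarity · Positive Controllability · Computational Complexity

**Mathematics Subject Classification** 42A05 · 49K15 · 68Q17 · 90C33 · 93B05

## 1 Introduction

Our subject is the optimal control problem with terminal complementarity constraints

$$
\begin{aligned}
f(x(T))+\tfrac12\|x-x_d\|_{L^2}^2+\tfrac\sigma2\|u-u_d\|_{L^2}^2&\to\min_{x,u}\\
\dot x(t)=Ax(t)+Bu(t),\quad Cx(t)+Du(t)&\le\psi(t)\quad\text{a.e. on }(0,T),\\
x(0)=0,\quad g(x(T))&\in K,\\
G(x(T))\ge0,\quad H(x(T))\ge0,\quad G(x(T))\cdot H(x(T))&=0,
\end{aligned}\tag{OCTCC}
$$

where $x\in H^1(0,T)^n$ and $u\in L^2(0,T)^m$. This model is due to Benita and Mehlitz [3]. We study it with a single mixed constraint, so our lower bounds apply to the general model as well.

**Assumption 1.1** The pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ is controllable, $m\ge2$, $C\in\mathbb R^{1\times n}$, and $D\in\mathbb R^{1\times m}\setminus\{0\}$. We have $T,\sigma>0$, and $\psi,x_d,u_d$ are square integrable. The maps $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^\kappa$, and $G,H\colon\mathbb R^n\to\mathbb R^k$ are continuously differentiable. The set $K\subseteq\mathbb R^\kappa$ is nonempty, closed, and convex.

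Let the columns of $Y$ form a basis of $\ker D$. Put $D^\dagger:=D^\top(DD^\top)^{-1}$, $b:=BD^\dagger$, and $\hat A:=A-bC$. The necessary optimality conditions in [3], and the convergence theorem for Scholtes's relaxation given there, require the matrix

$$
\mathcal C:=[\,BY\ \ \hat ABY\ \ \cdots\ \ \hat A^{n-1}BY\,]\tag{1}
$$

to have rank $n$. Later work treats the numerical solution of (OCTCC) [4] and stochastic terminal constraints [11].

We call $T$ a *regular horizon* of $(A,B,C,D)$ if, for all remaining data with $g,G,H$ affine and $K$ polyhedral, every local minimizer of (OCTCC) is M-stationary. By [3, Theorem 7.4], every horizon is regular when $\operatorname{rank}\mathcal C=n$. This test is cheap, but it ignores the constrained input direction. We ask how far it can be weakened while remaining efficiently checkable.

Regularity turns out to be a form of controllability with a nonnegative input. When the horizon is free, such controllability has a simple spectral characterization [5,17]. Minimal control times are studied in [10]. For a fixed horizon, one needs to know how long a nonzero solution of a scalar linear ODE can stay nonnegative. For oscillators, this is the problem of the largest gap between zeros of a trigonometric polynomial with prescribed spectrum. Exact values are known for special spectra [1,7,19], and Kozma and Oravecz [9] proved a general upper bound.

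Hardness results are known for zeros and signs of a *given* exponential polynomial [2,15]. There the coefficients are part of the input. Here they are free, and an instance must be encoded in the frequencies alone. We are not aware of an earlier hardness result or approximation scheme for this problem.

Under Assumption 1.1, we prove the following for binary-coded rational data.

- Deciding whether a horizon is regular is NP-hard (Theorem 4.1). So are controllability of oscillators in a prescribed time by one nonnegative input, and the gap problem above (Corollary 4.1).
- The critical horizon, above which regularity holds, admits a fully polynomial approximation scheme (Theorem 5.1). Thus efficient tests can come within every factor $1+\varepsilon$ of the exact range, but cannot attain it unless P = NP.
- On regular horizons with $\operatorname{rank}\mathcal C<n$, verifying M-stationarity is $\Sigma_2^p$-hard (Theorem 6.1).

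We make no claim about strong stationarity, or about approximation in the presence of several mixed constraints.

Section 2 collects definitions and elementary facts. Section 3 identifies the critical horizon by standard arguments. The three main results are proved in Sections 4, 5, and 6.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\mathsf S[u]$ for the state belonging to $u$, and set $\mathsf S_T[u]:=\mathsf S[u](T)$ and $\mathsf L[u]:=C\mathsf S[u]+Du$. The sum of the two tracking terms, viewed as a function of $u$, is denoted by $J(u)$. For a polynomial $Q$, $\|Q\|$ is the sum of the absolute values of its coefficients. Complexity statements refer to the Turing model [6].

### 2.2 Stationarity concepts

Let $(\bar x,\bar u)$ be feasible and put $\bar z:=\bar x(T)$. Following [3, Section 6], this point is *W-stationary* if there are $p\in H^1(0,T)^n$, $\varrho\in L^2(0,T)$, $\lambda\in\mathbb R^\kappa$, and $\mu,\nu\in\mathbb R^k$ with

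$$
\dot p+A^\top p+C^\top\varrho+\bar x-x_d=0,\qquad \sigma(\bar u-u_d)+B^\top p+D^\top\varrho=0,\tag{2a}
$$

$$
\varrho\ge0,\qquad \varrho\,(\mathsf L[\bar u]-\psi)=0,\tag{2b}
$$

$$
p(T)=\nabla f(\bar z)+\nabla g(\bar z)^\top\lambda-\nabla G(\bar z)^\top\mu-\nabla H(\bar z)^\top\nu,\tag{2c}
$$

$$
\lambda\in\mathcal N_K(g(\bar z)),\qquad \mu_iG_i(\bar z)=\nu_iH_i(\bar z)=0\quad(i=1,\dots,k).\tag{2d}
$$

It is *M-stationary* if the multipliers can also be chosen to satisfy

$$
\mu_i\nu_i=0\quad\text{or}\quad \mu_i,\nu_i>0\qquad(i=1,\dots,k).\tag{3}
$$

We say that (CQ) holds at $\bar z$ if (2d), (3), and $\nabla g(\bar z)^\top\lambda-\nabla G(\bar z)^\top\mu-\nabla H(\bar z)^\top\nu=0$ together force $(\lambda,\mu,\nu)=0$.

Let $X\subseteq\mathbb R^n$ be the set defined by the terminal constraints. Suppose that (CQ) holds, or that $g,G,H$ are affine and $K$ is polyhedral. Then the limiting normal cone satisfies

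$$
\mathcal N_X(\bar z)\subseteq\{\nabla g(\bar z)^\top\lambda-\nabla G(\bar z)^\top\mu-\nabla H(\bar z)^\top\nu\mid \text{(2d) and (3) hold}\}.\tag{4}
$$

See [12, Theorem 3.8] for the first case, and [8,16] or the proof of [3, Theorem 7.4] for the second.

### 2.3 Nonnegative solutions of linear ODEs

For a real monic polynomial $\chi$, let $\mathcal E(\chi)$ be the space of real solutions of $\chi(\frac{d}{dt})y=0$. It is translation invariant and consists of analytic functions. Define

$$
\tau(\chi):=\sup\{T\ge0\mid \exists y\in\mathcal E(\chi)\setminus\{0\}:\ y\ge0\text{ on }[0,T]\},\qquad\tau(1):=0 .
$$

If $\chi$ has a real root, then $\tau(\chi)=\infty$. For $\omega>0$, we have $\tau((s-a)^2+\omega^2)=\pi/\omega$. The second part of the next lemma is a version of the convolution argument behind the bound in [9].

**Lemma 2.1**

1. *If $0<T<\infty$ and $T\le\tau(\chi)$, then some $y\in\mathcal E(\chi)\setminus\{0\}$ is nonnegative on $[0,T]$. If $\deg\chi\ge2$, it can be chosen to have a zero in $[0,T]$.*
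2. *We have $\tau(\chi_1)\le\tau(\chi_1\chi_2)\le\tau(\chi_1)+\tau(\chi_2)$.*

*Proof* Existence in the first assertion follows from compactness of the unit sphere of $\mathcal E(\chi)$. Suppose that all such $y$ are strictly positive on $[0,T]$. Then they form a nonempty proper subset of $\mathcal E(\chi)\setminus\{0\}$ which is both open and closed. For $\deg\chi\ge2$, this contradicts connectedness.

The lower estimate in the second assertion follows from $\mathcal E(\chi_1)\subseteq\mathcal E(\chi_1\chi_2)$. For the upper one, let $T_i>\tau(\chi_i)$. No element of $\mathcal E(\chi_1)$ is positive on $[0,T_1]$. By separation, some finitely supported probability measure $\mathfrak m$ on $[0,T_1]$ therefore annihilates $\mathcal E(\chi_1)$.

Let $y\in\mathcal E(\chi_1\chi_2)$ be nonnegative on $[0,T_1+T_2]$. Since $\chi_2(\frac d{dt})y\in\mathcal E(\chi_1)$, the function $t\mapsto\int y(t+s)\,d\mathfrak m(s)$ belongs to $\mathcal E(\chi_2)$. It is nonnegative on $[0,T_2]$, so it is zero. Hence $y$ vanishes on an interval, and $y=0$. □

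## 3 The critical horizon of (OCTCC)

The space $Z:=\ker\mathcal C^\top$ is invariant under $\hat A^\top$. To the control system we associate the characteristic polynomial $\chi$ of $\hat A^\top|_Z$. The rank test of [3] is the condition $\chi=1$. For $\eta\in Z$, put $y_\eta(t):=b\cdot e^{\hat A^\top t}\eta$.

**Lemma 3.1** *The operator $\mathsf L$ is surjective, the map $\eta\mapsto y_\eta$ is a bijection from $Z$ onto $\mathcal E(\chi)$, and*

$$
\eta\cdot\mathsf S_T[u]=\int_0^Ty_\eta(T-t)\,\mathsf L[u](t)\,dt\qquad(\eta\in Z).\tag{5}
$$

*The cone $\{\mathsf S_T[u]\mid\mathsf L[u]\le0\}$ equals $\mathbb R^n$ if and only if $T>\tau(\chi)$.*

*Proof* The relations

$$
u=Yv+D^\dagger(w-Cx),\qquad \dot x=\hat Ax+BYv+bw,\qquad x(0)=0
$$

define a bijection between controls $u$ and pairs $(v,w)\in L^2(0,T)^{m-1}\times L^2(0,T)$, with $w=\mathsf L[u]$. Thus $\mathsf L$ is surjective. A vector $\eta$ belongs to $Z$ exactly when $\eta^\top e^{\hat At}BY\equiv0$, so variation of constants gives (5).

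By the Cayley–Hamilton theorem, $y_\eta\in\mathcal E(\chi)$. If $y_\eta=0$, then $\eta^\top e^{\hat At}B\equiv0$. Controllability is invariant under feedback, so $\eta=0$. Since $Z$ and $\mathcal E(\chi)$ have the same dimension, the map is bijective.

Finally, $v$ is unrestricted. Hence the polar of the convex cone in question consists of those $\eta\in Z$ with $y_\eta\ge0$ on $[0,T]$. By Lemma 2.1, this polar is trivial exactly when $T>\tau(\chi)$. □

**Proposition 3.1** *The horizon $T$ is regular if and only if $T>\tau(\chi)$. More precisely:*

1. *If $T>\tau(\chi)$, every local minimizer at which (4) holds is M-stationary.*
2. *If $T\le\tau(\chi)$, there are data with $f=0$ and one affine complementarity pair as the only terminal constraint, such that the unique global minimizer satisfies (CQ) but is not W-stationary. If $\deg\chi\ge2$, the functions $\psi,x_d,u_d$ can be taken constant.*

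*Proof* Let $T>\tau(\chi)$ and $U:=\{u\mid\mathsf L[u]\le\psi\}$. By Lemma 3.1, $U$ is a translate of $\{u\mid\mathsf L[u]\le0\}$ and $\mathsf S_T[U]=\mathbb R^n$. Therefore

$$
V(z):=\min\{J(u)\mid u\in U,\ \mathsf S_T[u]=z\}
$$

is finite and convex, and hence locally Lipschitz continuous. The unique minimizer $u(z)$ depends continuously on $z$, because

$$
\tfrac\sigma8\|u(z)-u(z')\|_{L^2}^2\le\tfrac12V(z)+\tfrac12V(z')-V\big(\tfrac{z+z'}2\big).
$$

If $(\bar x,\bar u)$ is locally optimal, convexity gives $\bar u=u(\bar z)$. Thus $\bar z$ minimizes $f+V$ locally on $X$, and the limiting sum rule [12] yields

$$
0\in\nabla f(\bar z)+\partial V(\bar z)+\mathcal N_X(\bar z).
$$

By (4), there are multipliers satisfying (2d) and (3) for which the right-hand side $p_T$ of (2c) lies in $-\partial V(\bar z)$. Consequently, $\bar u$ minimizes $J(u)+p_T\cdot\mathsf S_T[u]$ on $U$. As $\mathsf L$ is surjective, this convex problem has a multiplier $\varrho\in L^2(0,T)$. Its optimality system is (2a)–(2c).

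Now let $T\le\tau(\chi)$, and choose $\eta\in Z\setminus\{0\}$ with $y_\eta\ge0$ on $[0,T]$. If $\deg\chi\ge2$, let $y_\eta$ have a zero there and put $a\equiv1$. Otherwise, put $a(t):=t^{-1/4}$. Set

$$
\psi=0,\quad x_d=-\sigma aC^\top,\quad u_d=-aD^\top,\quad G(z)=-\eta\cdot z,\quad H\equiv1 .
$$

Since $y_\eta>0$ almost everywhere on $[0,T]$, formula (5) shows that $u$ is feasible exactly when $\mathsf L[u]=0$. Up to a constant,

$$
J(u)=\tfrac12\|\mathsf S[u]\|_{L^2}^2+\tfrac\sigma2\|u\|_{L^2}^2+\sigma\int_0^Ta\,\mathsf L[u]\,dt .
$$

Hence $(0,0)$ is the unique global minimizer. It satisfies (CQ) because $\eta\ne0$.

At this point, (2a) gives $\varrho+\sigma a=-b\cdot p$ and $\dot p=-\hat A^\top p$, while (2c) gives $p(T)=\mu\eta$. Thus

$$
\varrho(t)=-\mu y_\eta(T-t)-\sigma a(t).
$$

For every $\mu$, this function is negative on a set of positive measure, which contradicts (2b). □

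By (4), the same threshold governs M-stationarity for nonlinear terminal data under (CQ), which is the conclusion of [3, Theorem 7.3]. Sections 4 and 5 therefore apply to that theorem as well.

## 4 On the hardness of recognizing regular horizons

Put $t_0:=2\pi/3$ and

$$
P(t):=\cos t-\cos2t=2\sin\tfrac{3t}2\sin\tfrac t2 .
$$

This function is nonnegative on $[-t_0,t_0]$, with simple zeros at the end points and a double zero at the origin. We ask whether very fast frequencies can lengthen this interval by a prescribed small amount.

The idea is that a perturbation must help at $\pm t_0$, where only one phase of each fast frequency matters. It must also do no harm near the flat zero at the origin, where the fast frequencies run through all their phases. We store a graph in these two pieces of information.

The use of exponentially large frequencies to enumerate assignments goes back to Plaisted [15]. Encoding a combinatorial problem by prescribed correlations is in the spirit of [14].

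### 4.1 Some preparations

Fix a simple graph with vertices $1,\dots,r$ and edge set $E\ne\emptyset$. The index $j$ ranges over all $N:=r+|E|$ vertices and edges. Define

$$
\Lambda:=r^4+|E|,\quad\gamma:=\frac1{8\Lambda},\quad M:=3000\Lambda N,\quad W:=M^{r+2},\quad\Omega:=W^2,\quad\delta:=W^{-3}.
$$

For a vertex $v$ and an edge $vw$ with $v<w$, put

$$
q_v:=3M^v,\quad\bar c_v:=1,\qquad q_{vw}:=M^w-M^v,\quad\bar c_{vw}:=-\tfrac12 .
$$

The $q_j$ are distinct positive integers, as their expansions in base $M$ show.

The map $\theta\mapsto-2\cos(t_0\theta)$ sends $[0,\frac32]$ onto $[-2,2]$ and has Lipschitz constant below $5$. Hence we can compute $\theta_j\in[0,\frac32]\cap M^{-1}\mathbb Z$ such that $c_j:=-2\cos(t_0\theta_j)$ satisfies

$$
|c_j-(1-\gamma)\bar c_j|\le\frac\gamma{8N}.\tag{6}
$$

In particular, $|c_j|\le1$ and $|c_j-\bar c_j|\le2\gamma$. Finally, set

$$
\omega_j:=\Omega q_j+\theta_j,\qquad\chi_E(s):=(s^2+1)(s^2+4)\prod_j(s^2+\omega_j^2).
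$$

All these frequencies are distinct. Since $3$ divides $\Omega$, we have

$$
\cos(\omega_jt_0)=-c_j/2 .\tag{7}
$$

**Lemma 4.1** *If the graph is 3-colorable, then $\tau(\chi_E)<2t_0+2\delta$.*

*Proof* Otherwise, some $y\in\mathcal E(\chi_E)\setminus\{0\}$ is nonnegative on $[-t_0-\delta,t_0+\delta]$. Its even part has the same properties, so we may write

$$
y(t)=aP(t)+\beta\cos t+\sum_ja_j\cos(\omega_jt).
$$

Since $P$ changes sign at $t_0$, the function $y$ is not a multiple of $P$. We normalize $|\beta|+\sum_j|a_j|=1$.

From $P'(t_0)=-\frac32\sqrt3$ and $|P''|\le5$, we get $P(t_0+\delta)\le-2\delta$. Thus $y(t_0+\delta)\ge0$ implies $a\le1/\delta$.

Consider the $2\pi$-periodic function

$$
R(s):=\beta+\sum_ja_j\cos(q_js).
$$

For $|s|\le\pi$, we have $0\le P(s/\Omega)\le15/\Omega^2$, and hence $aP(s/\Omega)\le15/W$. The remaining terms of $y(s/\Omega)$ differ from $R(s)$ by at most $3\pi/(2\Omega)\le5/W$. Therefore

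$$
R\ge-20/M\quad\text{on }\mathbb R.\tag{8}
$$

The nonnegative function $R+20/M$ has mean $\beta+20/M$, so $|a_j|\le2(\beta+20/M)$ for all $j$. The normalization gives $1\le(2N+1)(\beta+20/M)+20/M$, and consequently

$$
\beta\ge\frac1{3N}-\frac{40}M\ge\frac1{4N}.\tag{9}
$$

Let $\phi\colon\{1,\dots,r\}\to\{0,1,2\}$ be a proper coloring, and put $s^*:=t_0\sum_v\phi(v)M^{-v}$. Since $3$ divides $M$, the number $M^vs^*$ is within $5/M$ of $t_0\phi(v)$ modulo $2\pi$. It follows that $|\cos(q_js^*)-\bar c_j|\le15/M$ for every $j$. Evaluating (8) at $s^*$ yields

$$
\beta+\sum_ja_j\bar c_j\ge-35/M .
$$

Together with (6), (7), and (9), this gives

$$
\begin{aligned}
-2y(t_0)=\beta+\sum_ja_jc_j
&\ge(1-\gamma)\Big(\beta+\sum_ja_j\bar c_j\Big)+\gamma\beta-\frac\gamma{8N}\\
&\ge-\frac{35}{3000\Lambda N}+\frac1{64\Lambda N}>0 .
\end{aligned}
$$

This contradicts $y(t_0)\ge0$. □

**Lemma 4.2** *If the graph is not 3-colorable, then $\tau(\chi_E)\ge2t_0+4\delta$.*

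*Proof* Put $a_j:=1$ for edges and $a_j:=-r^3$ for vertices, so that $\sum_j|a_j|=\Lambda$. We first show that

$$
\Phi(s):=\sum_ja_j\big(\cos(q_js)-\bar c_j\big)\ge\tfrac54\qquad(s\in\mathbb R).\tag{10}
$$

Round each $M^vs$ to a nearest multiple of $t_0$, and let $\rho_v\le\pi/3$ be the rounding distance. Modulo $2\pi$, the rounded values define a coloring with three colors, and this coloring has a monochromatic edge.

An edge $vw$ contributes at least $-\rho_v-\rho_w$ to $\Phi(s)$, and a monochromatic edge at least $\frac32-\rho_v-\rho_w$. A vertex contributes $r^3(1-\cos3\rho_v)\ge r^3\rho_v^2$. Hence

$$
\Phi(s)\ge\tfrac32+\sum_v(r^3\rho_v^2-r\rho_v)\ge\tfrac32-\tfrac14,
$$

which is (10).

Now define the even function

$$
F(t):=\sum_ja_j\big(\cos(\omega_jt)-c_j\cos t\big)-\tfrac12\cos t .
$$

It belongs to $\mathcal E(\chi_E)$ and satisfies $|F|\le3\Lambda$ and $|F'|\le\Lambda':=4\Lambda M^r\Omega$. By (10),

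$$
F(t)\ge\Phi(\Omega t)-2\gamma\Lambda-3\Lambda|t|-\tfrac12\ge0\qquad\text{for }|t|\le\frac1{6\Lambda}.\tag{11}
$$

By (7), $F(t_0)=\frac14$, so

$$
F(t)\ge\tfrac18\qquad\text{for }|t-t_0|\le\frac1{8\Lambda'}.\tag{12}
$$

The product formula for $P$ gives $P(t)\ge\frac12t\min\{t,t_0-t\}$ on $[0,t_0]$. On the part of $[0,t_0]$ not covered by (11) and (12), we therefore have

$$
P\ge\min\Big\{\frac1{72\Lambda^2},\frac1{16\Lambda'}\Big\}=\frac1{16\Lambda'} .
$$

Thus $y:=48\Lambda\Lambda'P+F$ is nonnegative on $[0,t_0]$.

Finally, $\Lambda\Lambda'\delta=4\Lambda^2/M^2<10^{-6}$. Hence (12) applies on $[t_0,t_0+2\delta]$, where also $P\ge-6\delta$. On this interval,

$$
y\ge\tfrac18-288\Lambda\Lambda'\delta>0 .
$$

As $y$ is even, it is nonnegative on $[-t_0-2\delta,t_0+2\delta]$. □

### 4.2 The lower bound

For a finite set $\mathcal F$ of positive rationals, consider the system

$$
\ddot x_\omega+\omega^2x_\omega=u_0\quad(\omega\in\mathcal F),\qquad\dot\xi=u_1,\qquad-u_0\le\psi,\tag{13}
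$$

with states $x_\omega,\dot x_\omega,\xi$. It satisfies Assumption 1.1 because the frequencies are distinct. The range of $\mathcal C$ is the $\xi$-axis, so $\chi(s)=\prod_{\omega\in\mathcal F}(s^2+\omega^2)$.

**Theorem 4.1** *Given $\mathcal F$ and a rational $T>0$, it is NP-hard to decide whether $T$ is a regular horizon of (13). This remains true if the definition of regularity is restricted to constant $\psi,x_d,u_d$ and one complementarity pair, or if M-stationarity is replaced by W-stationarity.*

*Proof* We reduce from 3-colorability, which is NP-complete [6]. Given a graph, let $\mathcal F$ consist of $1$, $2$, and all $\omega_j$. Choose a rational number

$$
T\in[2t_0+2\delta,\ 2t_0+4\delta]
$$

with $O(\log(1/\delta))$ bits. All these numbers have $O(r\log r)$ bits and can be computed in polynomial time. By Lemmas 4.1 and 4.2, the graph is 3-colorable exactly when $T>\tau(\chi_E)$. By Proposition 3.1, this inequality is equivalent to each of the stated versions of regularity. □

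**Corollary 4.1** *The following problems are NP-hard.*

1. *Given $\mathcal F$ and a rational $T>0$, decide whether every state of the oscillators in (13) can be reached from rest in time $T$ with $u_0\ge0$.*
2. *Given a finite set of positive integers and a rational $\epsilon>0$, all in binary, compute within $\epsilon$ the supremal length of a zero-free interval of a real trigonometric polynomial with frequencies in this set.*

*Proof* The first claim follows from the same reduction and Lemma 3.1.

For the second, let $y\ne0$ be nonnegative on an interval. Its average over a short moving window has frequencies in the same set and is positive on a slightly shorter interval. Hence the supremum in question equals $\tau$. Multiplying our frequencies by $M$ makes them integers and divides $\tau$ by $M$. Accuracy $\epsilon=\delta/(2M)$ then separates the cases of Lemmas 4.1 and 4.2. □

## 5 Approximation of the critical horizon

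In Theorem 4.1, the two cases are separated by an exponentially small margin. We now show that every inverse polynomial relative margin can be resolved efficiently, whatever the roots of $\chi$ are.

A direct discretization does not suffice. Large imaginary parts would require exponentially many grid points, and large real parts would produce numbers with exponentially many digits. Lemma 2.1 removes the first difficulty, and Lemma 5.2 removes the second.

### 5.1 Some preparations

Let $Q(z)=\sum_iQ^{(i)}z^i$ be real, monic, and nonconstant, with $Q(0)\ne0$. A *$Q$-sequence* is a real sequence $(y_j)_{j\in\mathbb Z}$ such that $\sum_iQ^{(i)}y_{j+i}=0$ for all $j$. Let $\ell(Q)$ be the supremum of the number of consecutive positive terms of a $Q$-sequence.

We have $\ell(Q)\ge\deg Q$. The value $\ell(Q)$ does not change if all roots are multiplied by the same positive number, or if all roots are inverted. For rational $Q$ and $l\in\mathbb N$, the condition $\ell(Q)\ge l$ is a linear feasibility problem in the variables $y_1,\dots,y_l\ge1$.

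For $h>0$, put $\chi^h(z):=\prod_\zeta(z-e^{h\zeta})$, where $\zeta$ runs over the roots of $\chi$ with multiplicity. The next proof uses exponential B-splines, see [20].

**Lemma 5.1** *Let $\chi$ have degree $d\ge2$, and suppose that $0<h|\operatorname{Im}\zeta|<\pi$ for all its roots. Then*

$$
\tau(\chi)\le h\,\ell(\chi^h)\le\tau(\chi)+dh .
$$

*Proof* By Lemma 2.1, $\tau(\chi)$ is finite, and some $y\in\mathcal E(\chi)\setminus\{0\}$ is nonnegative on $[0,\tau(\chi)]$. It has finitely many zeros there. For a suitable small $s>0$, the $\chi^h$-sequence $(y(s+jh))_j$ therefore has at least $\tau(\chi)/h$ consecutive positive terms.

For the other estimate, let $\beta$ be the convolution of the $d$ functions $e^{\zeta t}\mathbf 1_{[0,h]}(t)$. A conjugate pair $a\pm i\omega$ contributes the factor

$$
\omega^{-1}e^{at}\sin(\omega\min\{t,2h-t\})\,\mathbf 1_{[0,2h]}(t).
$$

Thus $\beta$ is positive on $(0,dh)$ and zero elsewhere. In the sense of distributions, $\chi(\frac d{dt})\beta$ is the convolution of the measures $\delta_0-e^{h\zeta}\delta_h$, where $\delta_t$ is the Dirac mass at $t$. Hence, for every $\chi^h$-sequence $(y_j)$, the locally finite sum $\sum_jy_j\beta(\cdot-jh)$ belongs to $\mathcal E(\chi)$.

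If $y_0,\dots,y_{l-1}>0$ and $l\ge d$, this sum is positive on $[(d-1)h,lh]$. Therefore $(l-d+1)h\le\tau(\chi)$. □

**Lemma 5.2** *Let $Q_1,Q_2$ have degree at most $d$, let $\ell(Q_1),\ell(Q_2)\le L\in\mathbb N$, and put $\Theta:=d\,2^{dL}$. Suppose that, for some $\rho>0$, all roots of $Q_1$ have modulus at most $\rho$ and all roots of $Q_2$ have modulus at least $\rho\Theta^6$. Then*

$$
\ell(Q_1Q_2)\ge\ell(Q_1)+\ell(Q_2)-2d .
$$

*Proof* We may assume $\rho=1$. Put $l_i:=\ell(Q_i)$. Since $\ell(Q_1Q_2)\ge\max\{l_1,l_2\}$, we may also assume $l_1,l_2\ge d$.

Choose a $Q_1$-sequence $y$ which is positive for $d-l_1\le j\le d-1$. Put

$$
m_j:=\max_{0\le i<d}|y_{j+i}|,\qquad\hat y_j:=\sum_{0\le i<d}y_{j+i},\tag{14}
$$

and normalize $m_0=1$. Since $\|Q_1\|\le2^d$, the recurrence gives $m_{j+1}\le2^dm_j$. Therefore the $Q_1$-sequence $\hat y$ satisfies

$$
\hat y_j\ge m_j\ge\Theta^{-1}\quad(d-l_1\le j\le0),\qquad|\hat y_j|\le\Theta\quad(0\le j\le L).
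$$

Apply the same construction to the monic polynomial with roots $\Theta^6/\zeta$, where $\zeta$ runs over the roots of $Q_2$. Call the resulting sequence $\hat y'$. Then $z_j:=\Theta^{6(j-1)}\hat y'_{1-j}$ is a $Q_2$-sequence with

$$
z_j\ge\Theta^{-1}\quad(1\le j\le l_2-d+1),\qquad|z_j|\le\Theta^{-5}\quad(1-L\le j\le0).
$$

The $Q_1Q_2$-sequence $\hat y+\Theta^3z$ is at least $\Theta^{-1}-\Theta^{-2}>0$ for $d-l_1\le j\le0$. It is at least $\Theta^2-\Theta>0$ for $1\le j\le l_2-d+1$. □

**Lemma 5.3** *Let $Q,\tilde Q$ have the same degree $d\le L\in\mathbb N$. Suppose that, for some $\Xi\ge2$,*

$$
\|Q\|,\|\tilde Q\|\le\Xi,\qquad|Q(0)|,|\tilde Q(0)|\ge\Xi^{-1},\qquad\|Q-\tilde Q\|\le\Xi^{-7L}.
$$

*Then $\min\{\ell(Q),L\}$ and $\min\{\ell(\tilde Q),L\}$ differ by at most $d$.*

*Proof* Put $l:=\min\{\ell(Q),L\}$, and choose a $Q$-sequence with $y_0,\dots,y_{l-1}>0$. Use (14) with $m_0=1$. Solving the recurrence in both directions gives $\Xi^{-2}m_j\le m_{j+1}\le\Xi m_j$. Thus $\hat y_j\ge\Xi^{-2L}$ for $0\le j\le l-d$, and $|\hat y_j|\le L\Xi^L$ for $0\le j<d$.

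Let $\tilde y$ be the $\tilde Q$-sequence which agrees with $\hat y$ for $0\le j<d$. The two companion matrices have row-sum norm at most $\Xi$ and differ by at most $\Xi^{-7L}$. For $0\le j\le L$, their $j$th powers therefore differ by at most $L\Xi^{-6L}$. Consequently,

$$
|\tilde y_j-\hat y_j|\le L^2\Xi^{-5L}<\Xi^{-2L}\qquad(0\le j\le L),
$$

and $\ell(\tilde Q)\ge l-d+1$. Exchanging $Q$ and $\tilde Q$ finishes the proof. □

### 5.2 The approximation scheme

**Theorem 5.1** *Given rational $(A,B,C,D)$ satisfying Assumption 1.1 and a rational $\varepsilon\in(0,1]$, one can compute $\hat\tau\in\mathbb Q\cup\{\infty\}$ with*

$$
\tau(\chi)\le\hat\tau\le(1+\varepsilon)\tau(\chi)
$$

*in time polynomial in the input size and $1/\varepsilon$. The test $T>\hat\tau$ accepts only regular horizons, and it accepts $T$ whenever $T/(1+\varepsilon)$ is regular.*

*Proof* The last assertion follows from the first and Proposition 3.1.

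We compute $\chi$ by rational linear algebra and test for real roots by Sturm's theorem. If $\chi=1$, we return $0$. If $\chi$ has a real root, we return $\infty$. In the remaining case, put $d:=\deg\chi\ge2$.

The roots of a rational polynomial can be approximated within $2^{-l}$ in time polynomial in $l$ and the input size [13]. By the standard root size and separation bounds, $\log|\operatorname{Im}\zeta|$ is polynomially bounded in absolute value for each root $\zeta$. After a rational rescaling of time, we may therefore assume $1\le\min_\zeta|\operatorname{Im}\zeta|\le2$. Lemma 2.1 then gives $1<\tau(\chi)<2d$. Set

$$
h:=\lceil4d^2/\varepsilon\rceil^{-1},\qquad L:=2d/h+d,\qquad\Theta:=d\,2^{dL},\qquad\Xi:=\Theta^{10d^2}.
$$

Both $L$ and $\log\Xi$ are polynomial in $d$ and $1/\varepsilon$. In the following steps, conjugate roots are kept together. All thresholds have slack, so approximate roots suffice for every decision.

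*Step 1: remove fast oscillations.* Write $\chi=\chi_0\chi_\infty$, where the roots of $\chi_0$ satisfy $|\operatorname{Im}\zeta|\le2/h$ and those of $\chi_\infty$ satisfy $|\operatorname{Im}\zeta|\ge1/h$. Then $\chi_0\ne1$, and Lemma 2.1 gives $\tau(\chi_\infty)\le2dh$.

*Step 2: group by real part.* Sort the roots of $\chi_0$ by approximate real part, and cut the list wherever the computed gap exceeds $6.5h^{-1}\ln\Theta$. This gives $\chi_0=\chi_1\cdots\chi_s$ with $s\le d/2$. The real parts in different groups are at least $6h^{-1}\ln\Theta$ apart. Within each group they differ by at most $7dh^{-1}\ln\Theta$.

*Step 3: solve linear programs.* Choose a rational $a_i$ within distance $1$ of the real part of some root of $\chi_i$. Let $Q_i$ be the monic polynomial with roots $e^{h(\zeta-a_i)}$, where $\zeta$ runs over the roots of $\chi_i$. Then $\ell(Q_i)=\ell(\chi_i^h)$, and the roots of $Q_i$ have moduli in $[\Theta^{-8d},\Theta^{8d}]$.

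We can therefore compute, in polynomial time, a rational monic $\tilde Q_i$ of the same degree with $\|Q_i-\tilde Q_i\|\le\Xi^{-7L}$. Each pair $Q_i,\tilde Q_i$ satisfies the hypotheses of Lemma 5.3. We find $l_i:=\min\{\ell(\tilde Q_i),L\}$ by solving at most $L$ linear programs of polynomial size, and return

$$
\hat\tau:=h\Big(3d+\sum_{i=1}^sl_i\Big).
$$

It remains to estimate the error. By Lemmas 2.1 and 5.1, every nonconstant real monic factor $\tilde\chi$ of $\chi_0$ satisfies $\ell(\tilde\chi^h)\le L$. Lemma 5.3 thus gives $\sum_i|l_i-\ell(\chi_i^h)|\le d$. Using Lemmas 2.1 and 5.1 again, we obtain

$$
\tau(\chi)\le2dh+\sum_i\tau(\chi_i)\le2dh+h\sum_i\ell(\chi_i^h)\le\hat\tau .
$$

In the other direction, apply Lemma 5.2 to $(\chi_1\cdots\chi_{i-1})^h$ and $\chi_i^h$ for $i=2,\dots,s$. This yields

$$
\sum_i\ell(\chi_i^h)\le\ell(\chi_0^h)+d^2\le\frac{\tau(\chi)}h+d+d^2 .
$$

Hence $\hat\tau\le\tau(\chi)+(d^2+5d)h\le\tau(\chi)+\varepsilon\le(1+\varepsilon)\tau(\chi)$. □

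## 6 On the verification of M-stationarity

For a finite-dimensional complementarity program with rational linear data, M-stationarity of a rational point is in NP: one guesses a case of (3) for each index and solves a linear program. If the active gradients are linearly independent, the multipliers are unique and no guessing is needed. For (OCTCC) with $\operatorname{rank}\mathcal C=n$, this uniqueness persists, since $(\mathsf L,\mathsf S_T)$ is then surjective [3, Lemma 7.2]. On general regular horizons the situation changes.

**Theorem 6.1** *It is $\Sigma_2^p$-hard to decide whether $(0,0)$ is an M-stationary point of (OCTCC). This holds for rational instances in which $T=7$ is a regular horizon, $\psi,x_d,u_d$ are constant, $f,G,H$ are linear, $g$ is absent, $(0,0)$ is feasible, and the $2k$ gradients $\nabla G_i,\nabla H_i$ are linearly independent.*

*Proof* Consider a 3-CNF formula with $N$ clauses in variables $z_1,\dots,z_r\in\{\pm1\}$, where no clause repeats a variable, and let $1\le k\le r$. It is $\Sigma_2^p$-complete to decide whether some assignment $s\in\{\pm1\}^k$ of the first $k$ variables has no satisfying extension [18].

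Let $v(z)$ be the multilinear polynomial which counts the violated clauses. It is a sum of $N$ products, each with at most three factors $(1\pm z_i)/2$. Define

$$
\Psi_s(z):=v(z)-\tfrac12+\sum_{i=1}^k(1-s_iz_i),\qquad M:=10(2N+k),\qquad z_i(t):=\cos(M^it).
$$

If $s$ has no satisfying extension, then $\Psi_s\ge\frac12$ on $\{\pm1\}^r$. By multilinearity, the same bound holds on $[-1,1]^r$.

If $z^*$ is a satisfying extension, then $\Psi_s(z^*)=-\frac12$. At $t^*:=\frac\pi2\sum_i(1-z_i^*)M^{-i}\in[0,7]$, we have $|z_i(t^*)-z_i^*|\le4/M$ for all $i$, since $M$ is even. On the cube, $\Psi_s$ has Lipschitz constant at most $2N+k$ for the maximum norm, so $\Psi_s(z(t^*))<0$. Thus

$$
s\text{ has no satisfying extension}\iff\Psi_s(z(t))\ge0\ \text{ for all }t\in[0,7].\tag{15}
$$

Expanding products of at most three cosines, we compute in polynomial time

$$
\Psi_{(1,\dots,1)}(z(t))=a_0+\sum_{\omega\in\mathcal F}a_\omega\cos(\omega t).
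$$

Here the coefficients are rational, and $\mathcal F$ is a set of positive integers which we take to contain $M,\dots,M^k$. Consider the system

$$
\ddot x_\omega+\omega^2x_\omega=u_0\quad(\omega\in\mathcal F),\qquad\dot\xi_i=u_i\quad(i=1,\dots,k),\qquad-u_0\le0,
$$

with $T=7$, $\sigma=1$, $x_d=0$, $u_d=(-a_0,0,\dots,0)$, and the terminal functions

$$
f=\sum_{\omega\in\mathcal F}a_\omega\dot x_\omega-\sum_{i=1}^k\xi_i,\qquad G_i=\xi_i+2\dot x_{M^i},\qquad H_i=\xi_i .
$$

The constraint gradients are linearly independent, and $(0,0)$ is feasible. Moreover, $\chi(s)=\prod_{\omega\in\mathcal F}(s^2+\omega^2)$, so every element of $\mathcal E(\chi)$ has mean zero on $[0,2\pi]$. Hence $\tau(\chi)\le2\pi<7$, and the horizon is regular.

At $(0,0)$, condition (2d) and the equation in (2b) hold automatically. Solving the adjoint equation shows that (2a) and (2c) are equivalent to

$$
\mu_i+\nu_i=-1\quad(i=1,\dots,k),\qquad\varrho(T-t)=\Psi_{(1,\dots,1)}(z(t))-2\sum_{i=1}^k\mu_i\cos(M^it).
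$$

Given the first equations, (3) says precisely that $s_i:=1+2\mu_i\in\{\pm1\}$ for all $i$. In that case $\varrho(T-t)=\Psi_s(z(t))$. By (15), the remaining condition $\varrho\ge0$ can be met exactly when some $s$ has no satisfying extension. □
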